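\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bx{\mathbf{x}}
\def\sym{\mathrm{sym}}
\def\eps{\varepsilon}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\1{\mathbf{1}}
\def\IG{I_{\mathrm{G}}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\per}{per}

\begin{document}
\baselineskip=15pt

\title{Mutual pressure for arbitrarily many variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
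The mutual pressure of Hiai and Miyamoto is a limit of averages over $n$ permutations of
$N$ points, with $n$ fixed. The $N$th average is shown to differ from the mutual pressure
with respect to the empirical marginals by at most $C/N$, where $C$ depends only on a bound
for the oscillation of the potential, and not on $n$. Under the same bound, the coefficient
of $1/N$ is identified, uniformly in $n$, as a Gaussian mutual information.
\end{abstract}

\maketitle

\section*{Introduction}

Mutual information can be measured by counting permutations. This was shown by Hiai and
Petz \cite{HP}, and Hiai and Miyamoto \cite{HM} developed the dual notion. For a continuous
potential $h$ on $[-R,R]^n$ and vectors $\bx_i=(x_{i1},\dots,x_{iN})\in[-R,R]^N$,
$1\le i\le n$, put
$$
P_N(h:\bx_1,\dots,\bx_n):={1\over N}\log\Biggl[{1\over(N!)^n}
\sum_{\sigma_1,\dots,\sigma_n\in S_N}
\exp\sum_{j=1}^Nh(x_{1\sigma_1(j)},\dots,x_{n\sigma_n(j)})\Biggr].
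$$
The mutual pressure $P_\sym(h:\mu_1,\dots,\mu_n)$ is the $\limsup$ of this quantity when
$N\to\infty$ and the empirical measure $\nu_i$ of $\bx_i$ tends to $\mu_i$. For finitely
supported marginals, and for marginals of finite Boltzmann-Gibbs entropy, its Legendre
transform is shown in \cite{HM} to be the mutual information.

The number $n$ of variables is fixed in that theory. We ask how large $N$ has to be, in
terms of $n$, before the permutations give the right value. For an alphabet of $d$ letters
the method of types needs $N$ to exceed $d^n$, since otherwise the joint type of a
micro-state is too sparse to resemble a general measure on the $d^n$ words. It turns out
that $N$ need not depend on $n$ at all. If $\osc h:=\max h-\min h\le M$, then
$$
\bigl|P_N(h:\bx_1,\dots,\bx_n)-P_\sym(h:\nu_1,\dots,\nu_n)\bigr|\le{C(M)\over N}
$$
for all $n$, $N$ and $\bx_1,\dots,\bx_n$ (Theorem \ref{T-3.2}). No modulus of continuity of
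$h$ enters. Moreover, the error is again governed by a mutual information. Let $\mu$ be
the mutually equilibrium measure of $h$ with marginals $\nu_1,\dots,\nu_n$. Replace the
functions of the individual variables by jointly Gaussian variables with the same
covariances under $\mu$, and let $\IG(\mu)$ be the mutual information of the resulting $n$
Gaussian vectors (Definition \ref{D-1.1}). Then
$$
P_N(h:\bx_1,\dots,\bx_n)=P_\sym(h:\nu_1,\dots,\nu_n)+{\IG(\mu)+o(1)\over N}
\qquad(N\to\infty),
$$
uniformly in $n$, in the vectors, and in $h$ with $\osc h\le M$ (Theorem \ref{T-4.3}). In
particular, the order $1/N$ is sharp. We do not give a rate for the term $o(1)$, and we do
not optimize $C(M)$.

The sum defining $P_N$ is a multiple of the permanent of an $n$-dimensional array, and the
closest earlier results are found in that language. For $n=2$, McCullagh \cite{Mc} obtained
the determinantal correction for doubly stochastic matrices, with an explicit error term.
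Its counterpart for Mallows models, refining the limit found by Mukherjee \cite{Mu}, was
conjectured by Pal \cite{Pa} and established under various hypotheses in \cite{Tr,OS,DLP}.
For general $n$, Barvinok and Samorodnitsky \cite{BS} proved a bound which, in our notation,
has the form $\gamma(n,M)N^{-1}\log N$, with $\gamma(n,M)$ exponential in $n$. Theorem
\ref{T-3.2} removes both the logarithm and the dependence on $n$. For indicator potentials,
a concentration inequality independent of $n$ is due to Kiselev and Kupavskii \cite{KK}; our
results determine the exponential moments themselves.

We follow \cite{BS}, where the idea is traced back to Bregman, in deleting one point at a
time and rescaling what remains. The new ingredient is a second order expansion, with
constants free of $n$, of the mutual pressure of a random subsample (Section 2). When one
point is deleted, the main term of this expansion has mean zero, so that the errors are
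summable (Section 3). When only few points are kept, the same expansion identifies the
constant (Section 4). The Gaussian quadratic form met there appears for $n=2$ in the work of
Harchaoui, Liu and Pal \cite{HLP}, and the strong convexity of the dual problem is used much
as in \cite{RS}. Section 5 contains consequences for permanents and hypergraphs.

\section{Preliminaries}

Let $n\ge2$, and let $S(\cdot\,\|\,\cdot)$ denote the relative entropy. For finitely
supported $\nu_1,\dots,\nu_n$ it is proved in \cite[Proposition 2.5 and Section 4]{HM} that
\begin{equation}\label{F-1.1}
P_\sym(h:\nu_1,\dots,\nu_n)
=\max_\mu\{\mu(h)-S(\mu\,\|\,\nu_1\otimes\dots\otimes\nu_n)\},
\end{equation}
where $\mu$ runs over the probability measures with marginals $\nu_1,\dots,\nu_n$. The
maximizer is unique and is called the {\it mutually equilibrium measure}. By Lagrange
multipliers (cf.\ \cite[Theorem 3.1]{BS}), it is the only measure with these marginals whose
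density with respect to $\nu_1\otimes\dots\otimes\nu_n$ has the form
$\exp(h(x)+\sum_i\phi_i(x_i))$.

\begin{definition}\label{D-1.1}
Let $\mu$ have finitely supported marginals $\nu_1,\dots,\nu_n$. For each $i$ choose an
orthonormal basis $(e_{is})_s$ of the functions of mean zero in $L^2(\nu_i)$. The
{\it Gaussian mutual information} of $\mu$ is
$$
\IG(\mu):=-{1\over2}\log\det
\Bigl[\mu\bigl(e_{is}(x_i)e_{lt}(x_l)\bigr)\Bigr]_{(i,s),(l,t)}.
$$
\end{definition}

This is the mutual information of $n$ jointly Gaussian vectors having the displayed
covariance matrix. Hence $\IG(\mu)\ge0$, with equality exactly when the coordinates are
pairwise independent under $\mu$.

It is convenient to work with the indices of the vectors instead of their entries. Let
$\Omega_1,\dots,\Omega_n$ be disjoint sets of $N$ elements and
$\Omega:=\Omega_1\times\dots\times\Omega_n$. We give each point of $V:=\bigcup_i\Omega_i$
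the mass $1/N$. Integrals without further indication, the inner product
$\la\cdot,\cdot\ra$ and its norm $\|\cdot\|$ refer to this measure. For $\chi:V\to\bR$ write
$$
\hat\chi(x):=\chi(x_1)+\dots+\chi(x_n),\qquad x\in\Omega.
$$
A {\it box of side} $k$ is a set $B=\prod_iB_i$ with $B_i\subset\Omega_i$ and $\#B_i=k$. Put
$B^c:=\prod_i(\Omega_i\setminus B_i)$, and $B-x:=\prod_i(B_i\setminus\{x_i\})$ for $x\in B$.
The uniform probability measures on $B$, $B_i$, $\Omega$, $\Omega_i$ are denoted by $u_B$,
$u_{B_i}$, $u$, $u_i$, and $\|\cdot\|_r$ is the norm of $L^r(u)$. We also use
$$
\la\chi,\chi'\ra_B:=\sum_iu_{B_i}(\chi\chi'),\qquad\|\chi\|_B^2:=\la\chi,\chi\ra_B,\qquad
\|\chi\|_{4,B}^4:=\sum_iu_{B_i}(\chi^4).
$$
Let $\cH_B$ be the space of functions on $\bigcup_iB_i$ with $u_{B_i}(\chi)=0$ for all $i$,
and $\cH:=\cH_\Omega$.

A {\it matching} of $B$ is a sequence $(X_1,\dots,X_k)$ in $B$ no two of whose terms agree
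in any coordinate. For $h:\Omega\to\bR$ let $Z(h,B)$ be the average of $\exp\sum_jh(X_j)$
over the matchings of $B$. Let $p(h,B)$ be the maximum of $\mu(h)-S(\mu\,\|\,u_B)$ over the
measures on $B$ with uniform marginals. The maximizer is $\mu_B=f_Bu_B$ with
$f_B=\exp(h+\hat\phi_B)$ for some $\phi_B$, and the Gibbs variational principle gives
\begin{equation}\label{F-1.2}
p(h,B)=\min_{\chi\in\cH_B}\log u_B(e^{h+\hat\chi}).
\end{equation}
Our object is the ratio
$$
\Gamma(B):=Z(h,B)\,e^{-kp(h,B)}.
$$
Adding $\hat\chi$ to $h$ adds $u_B(\hat\chi)$ to both $k^{-1}\log Z(h,B)$ and $p(h,B)$, and
so does not change $\Gamma(B)$. We abbreviate $\mu_\Omega,f_\Omega,\phi_\Omega$ to
$\mu,f,\phi$. Note that $p(\log f,\Omega)=0$.

Define a symmetric kernel on $V$ by
$$
K(a,b):=u(f\mid x_i=a,\,x_l=b)-1\qquad(a\in\Omega_i,\ b\in\Omega_l,\ i\ne l),
$$
and $K(a,b):=0$ if $a,b$ lie in the same $\Omega_i$. As an integral operator, $K$ maps into
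$\cH$, vanishes on $\cH^\perp$, and has trace zero. Put
\begin{equation}\label{F-1.3}
\Sigma:=1+K,\qquad A:=1-\Sigma^{-1}=\Sigma^{-1}K=K-K\Sigma^{-1}K.
\end{equation}
Here $\Sigma$ is invertible because $\la\chi,\Sigma\chi\ra=\Var_\mu(\hat\chi)$ for
$\chi\in\cH$.

Given $\bx_1,\dots,\bx_n$ and a potential on $[-R,R]^n$, identify each $\Omega_i$ with
$\{1,\dots,N\}$ and pull the potential back by
$(j_1,\dots,j_n)\mapsto(x_{1j_1},\dots,x_{nj_n})$. By the characterization following
\eqref{F-1.1}, the density of the mutually equilibrium measure pulls back to $f$. In
particular the range of $K$ consists of pulled back functions. Therefore
\begin{equation}\label{F-1.4}
N\bigl(P_N(h:\bx_1,\dots,\bx_n)-P_\sym(h:\nu_1,\dots,\nu_n)\bigr)=\log\Gamma(\Omega),
\qquad\IG=-\tfrac12\log\det\Sigma,
\end{equation}
where $\IG$ is evaluated at the mutually equilibrium measure.

From now on $\osc h\le M$. {\it The letters $c,C$ and the symbol $O(\cdot)$ stand for
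positive constants and bounds depending only on $M$}, unless stated otherwise. Since the
restriction of $h$ to a box also has oscillation at most $M$, everything proved for $\Omega$
holds for every box, with the same constants.

We shall often use that independent centered vectors $Y_j$ in a Hilbert space satisfy
\begin{equation}\label{F-1.5}
\bE\Bigl\|\sum_jY_j\Bigr\|^4\le3\Bigl(\sum_j\bE\|Y_j\|^2\Bigr)^2+\sum_j\bE\|Y_j\|^4.
\end{equation}
Recall also the Hoeffding decomposition $F=\sum_{E\subset\{1,\dots,n\}}F_E$ of a function on
a product probability space: $F_E$ depends only on the coordinates in $E$ and has mean zero
in each of them. These components are orthogonal, and $\#E$ is called the degree of $F_E$.

\begin{lemma}\label{L-1.2}
Let $B$ be a box, let $\psi$ have oscillation at most $3M+2$ on each $B_i$, and let $\mu'$
be the probability measure proportional to $e^{h+\hat\psi}u_B$. Then for every $\chi\in\cH_B$,
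$$
c\|\chi\|_B^2\le\Var_{\mu'}(\hat\chi)\le C\|\chi\|_B^2,\qquad
\mu'\bigl((\hat\chi-\mu'(\hat\chi))^4\bigr)\le C\bigl(\|\chi\|_B^4+\|\chi\|_{4,B}^4\bigr).
$$
\end{lemma}

\begin{proof}
Let $\pi=\bigotimes_i\pi_i$ be the probability measure proportional to $e^{\hat\psi}u_B$. The
densities $d\mu'/d\pi$ and $d\pi_i/du_{B_i}$ lie between $c$ and $C$. Since a variance is a
minimum of mean square deviations, $\Var_{\mu'}(\hat\chi)$ is comparable to
$\Var_\pi(\hat\chi)=\sum_i\Var_{\pi_i}(\chi)$, and this is comparable to $\|\chi\|_B^2$. The
fourth moment is at most $16\mu'((\hat\chi-\pi(\hat\chi))^4)$. Replace $\mu'$ by $C\pi$ and
apply \eqref{F-1.5}.
\end{proof}

The density $f$ need not be bounded independently of $n$. The following estimates take the
place of such a bound.

\begin{lemma}\label{L-1.3}
Put $\alpha(a):=\|K(a,\cdot)\|$ for $a\in V$. Then:
\begin{itemize}
\item[(1)] $\phi$ has oscillation at most $M$ on each $\Omega_i$, and $c\le\Sigma\le C$.
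\item[(2)] $\|f\|_{16}\le C$.
\item[(3)] $|K(a,b)|\le C$, $\alpha(a)\le C$ and $\int\alpha^2\le C$. Consequently
$\int\alpha^4\le C$ and $\iint K^4\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
(1)\enspace For $a\in\Omega_i$ the marginal condition says that $e^{-\phi(a)}$ is the
$u$-mean of $\exp(h+\sum_{l\ne i}\phi(x_l))$ given $x_i=a$. This bounds the oscillation, and
Lemma \ref{L-1.2} then bounds $\Sigma$.

(2)\enspace Put $w_i:=e^\phi/u_i(e^\phi)$ on $\Omega_i$, $w(x):=\prod_iw_i(x_i)$ and
$\pi:=wu$. Both $w_i$ and $f/w=e^h/\pi(e^h)$ lie in $[e^{-M},e^M]$. Under the product measure
$\pi$, the components of degree one of $f/w$ are the functions $1/w_i-1$. By Bessel's
inequality,
$$
\sum_iu_i\bigl((w_i-1)^2/w_i\bigr)=\sum_i\pi\bigl((1/w_i-1)^2\bigr)\le e^{2M}.
$$
Thus $\sum_iu_i((w_i-1)^2)\le C$. Taylor's formula gives
$1\le u_i(w_i^{16})\le1+Cu_i((w_i-1)^2)$, so $\prod_iu_i(w_i^{16})\le C$. Now use
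$f\le e^Mw$.

(3)\enspace The inequality $f\le e^Mw$ gives $-1\le K\le e^{3M}$. For $a\in\Omega_i$, the
restrictions of $K(a,\cdot)$ to the $\Omega_l$, $l\ne i$, are the components of degree one of
the section of $f$ at $x_i=a$. This section has $L^2$ norm at most
$e^{2M}\prod_{l\ne i}u_l(w_l^2)^{1/2}\le C$, so $\alpha(a)\le C$. Finally, the functions
$K(x_i,x_l)$, $i<l$, are the components of degree two of $f$, whence
$\int\alpha^2\le2\|f\|_2^2$.
\end{proof}

For $\rho\in\bR$ let $T_\rho F:=\sum_E\rho^{\#E}F_E$ on $L^2(u)$. We need the sharp
hypercontractive inequality for the uniform measure on $N$ points, due to Lata\l a and
Oleszkiewicz and to Wolff, in its tensorized form.

\begin{thm}[{\cite{Wo}; see also \cite[Theorem 10.18]{OD}}]\label{T-1.4}
Let $N\ge3$, $r\ge2$ and $s:=\log(N-1)$. If $\rho\ge0$ and
$\rho^2\le\sinh(s/r)/\sinh(s-s/r)$, then $\|T_\rho F\|_r\le\|F\|_2$ for every $n$ and every
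$F:\Omega\to\bR$. In particular this holds for
$$
\rho^2={2\log(N-1)\over r(N-1)}.
$$
\end{thm}

\section{Mutual pressure of a random box}

Let $1\le k\le N-1$ and let $B$ be a uniformly distributed box of side $k$. Probability and
expectation for this distribution are written $\bP$ and $\bE$. Put
$$
m:={N\over k}\1_{\bigcup_iB_i}-1\in\cH,\qquad m_i:=m\1_{\Omega_i},\qquad
\tau:={N-k\over k(N-1)}\le{1\over k}.
$$
The $m_i$ are independent and centered, and $\la m_i,\chi\ra=u_{B_i}(\chi)-u_i(\chi)$ has
variance $\tau\Var_{u_i}(\chi)$. Note that $\la\chi,\chi'\ra_B=\int(1+m)\chi\chi'$. Let
$\Pi_d$ be the projection of $L^2(u_B)$ onto the components of degree $d$ with respect to
$u_B$.

\begin{lemma}\label{L-2.1}
The following hold with absolute constants.
\begin{itemize}
\item[(a)] If a Hilbert space valued function $\Phi$ on $V^d$ vanishes whenever two of its
arguments lie in the same $\Omega_i$, then
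$\bE\|\int\Phi\,m^{\otimes d}\|^2\le d!\,\tau^d\int\|\Phi\|^2$.
\item[(b)] For a Hilbert space valued function $\Phi$ on $V$,
$$
\bE\Bigl\|\int m_i\Phi\Bigr\|^4\le C\tau^2u_i(\|\Phi\|^4),\qquad
\bE\Bigl\|\int m\Phi\Bigr\|^4\le C\tau^2
\biggl[\Bigl(\int\|\Phi\|^2\Bigr)^2+\int\|\Phi\|^4\biggr].
$$
\item[(c)] If $k\ge2$ and $F\in L^2(u)$ has only components of degree at least three, then
$\bE\|\Pi_dF\|_{L^2(u_B)}^2\le C\tau^{3-d}\|F\|_2^2$ for $d=0,1,2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a)\enspace Split the integral over the sets $\Omega_{i_1}\times\dots\times\Omega_{i_d}$ with
distinct indices. By independence, the second moment of each term is at most $\tau^d$ times
the integral of $\|\Phi\|^2$ over that set. Terms with different sets of indices are
orthogonal, and each set of indices occurs $d!$ times.

(b)\enspace Suppose first that $\Phi$ is real. Up to sign, $k\int m_i\Phi$ is the sum of a
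sample of size $j:=\min\{k,N-k\}$, drawn without replacement from the values of
$\Phi-u_i(\Phi)$. Its fourth moment does not decrease if one samples with replacement
\cite[Theorem 4]{Ho}. So \eqref{F-1.5} and $j/k^2\le2\tau$ give the first inequality. For
vector valued $\Phi$, apply this to $\la G,\Phi\ra$, where $G$ is a standard Gaussian vector
in the span of the values of $\Phi$, and average over $G$. The second inequality follows from
the first and \eqref{F-1.5}.

(c)\enspace Let $\#D=d$. The $D$-component of $F$ with respect to $u_B$ is an orthogonal
projection of the function $G_D$ obtained from $\sum_{E\supset D}F_E$ by averaging each
coordinate $l\notin D$ over $B_l$. Since $G_D$ is independent of $(B_i)_{i\in D}$,
$$
\bE\,u_B(G_D^2)=\bE\,u(G_D^2)=\sum_{E\supset D}\tau^{\#E-d}\|F_E\|_2^2.
$$
Sum over $D$, and note that $\binom sd\tau^{s-3}$ is bounded for $s\ge3$ and $\tau\le1/2$.
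\end{proof}

The next proposition is the main estimate. It is not a Taylor expansion in the norm of $m$:
indeed $\|m\|^2=n(N-1)\tau$ can be arbitrarily large. What is small is $Km$.

\begin{prop}\label{P-2.2}
Let $2\le k\le N-1$. Then $\bE\la m,Am\ra^2\le C\tau^2$. Moreover, there is a random
variable $\Theta\ge0$ with $\bE\Theta^2\le C\tau$ and $|\la m,Am\ra|\le C\Theta^2$ such that
$$
\Bigl|p(\log f,B)-{1\over2}\la m,Am\ra\Bigr|\le C\Theta^3
\qquad\mbox{whenever }\Theta\le ck^{-1/4}.
$$
\end{prop}

\begin{proof}
Put $\zeta:=Km$ and $\omega:=\Sigma^{-1}\zeta$, so that
\begin{equation}\label{F-2.1}
\omega=\zeta-K\omega,\qquad\la m,Am\ra=\la m,\zeta\ra-\la\zeta,\omega\ra.
\end{equation}
Lemmas \ref{L-2.1} and \ref{L-1.3} give $\bE\la m,\zeta\ra^2\le C\tau^2$ and
$\bE\|\zeta\|^4\le C\tau^2$, which proves the first assertion. Since $f$ has uniform
marginals, we can write
$$
f(x)=1+\sum_{i<l}K(x_i,x_l)+F(x),
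$$
where $F$ has only components of degree at least three and $\|F\|_2\le C$.

{\it Step 1: definition of $\Theta$.} Let $\|\chi\|_*^2:=\|\chi\|^2+\|\chi\|_B^2
=\int(2+m)\chi^2$, and let $J$ be the operator with kernel
$J(a,a'):=\int K(a,b)m(b)K(b,a')\,db$. Consider the following quantities, grouped by a
level $d$; the norms of $\Pi_1F$ and $\Pi_2F$ are those of $L^2(u_B)$.
\begin{align*}
d=1:&\quad\|\zeta\|_*,\ \ \|\zeta\|_{4,B},\ \ \Bigl(\sum_i\|Km_i\|_*^2\Bigr)^{1/2},\ \
\Bigl(\int\|J(\cdot,a')\|_*^2\,da'\Bigr)^{1/2},\ \ \|\Pi_2F\|;\\
d=2:&\quad|\la m,\zeta\ra|,\ \ \Bigl(\sum_i\la m_i,\zeta\ra^2\Bigr)^{1/2},\ \
\|K(m\zeta)\|_*,\ \ \|\Pi_1F\|;\\
d=3:&\quad|\la m,\zeta^2\ra|,\ \ |u_B(F)|.
\end{align*}
Let $\Theta$ be the least number such that each quantity of level $d$ is at most
$\Theta^d$. Then $|\la m,Am\ra|\le C\Theta^2$ by \eqref{F-2.1}. By Jensen's inequality,
$\bE\Theta^2\le C\tau$ will follow once each quantity of level $d$ is shown to have second
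moment at most $C\tau^d$.

The three quantities involving $F$ are covered by Lemma \ref{L-2.1}\,(c). For
$a\in\Omega_i$, the values $\zeta(a)$, $(Km_l)(a)$ and $J(a,a')$ are independent of $m_i$,
because $K$ vanishes on $\Omega_i\times\Omega_i$. Hence the weights $1+m(a)$ and $2+m(a)$ may
be replaced by their means. Lemma \ref{L-2.1} gives
\begin{gather*}
\bE\|\zeta\|_*^2=\bE\sum_i\|Km_i\|_*^2=2\tau\int\alpha^2,\qquad
\bE\int\|J(\cdot,a')\|_*^2\,da'\le2\tau\int\alpha^4,\\
\bE\|\zeta\|_{4,B}^4\le C\tau^2\Bigl(\int\alpha^4+\iint K^4\Bigr),\qquad
\bE\sum_i\la m_i,\zeta\ra^2=\tau\,\bE\|\zeta\|^2,
\end{gather*}
and these have the required size by Lemma \ref{L-1.3}\,(3). Two quantities remain.

For $a\in\Omega_i$, split $K(m\zeta)(a)$ according to $\zeta=(\zeta-Km_i)+Km_i$. The first
part is independent of $m_i$, and its second moment is at most
$2\tau^2\int K(a,b)^2\alpha(b)^2\,db$ by Lemma \ref{L-2.1}\,(a). Given $m_i$, the second part
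is linear in the other $m_l$, and its conditional second moment is at most
$$
\tau\int K(a,b)^2(Km_i)(b)^2\,db\le C\tau\|Km_i\|^2.
$$
As $\int_{\Omega_i}(2+m)=2$, we obtain
$\bE\|K(m\zeta)\|_*^2\le C\tau^2\int\alpha^4+C\tau\sum_i\bE\|Km_i\|^2\le C\tau^2$.

Finally, with $\eta_l:=(Km_l)^2-\bE(Km_l)^2$, we have
$$
\la m,\zeta^2\ra=\sum_{l\ne l'}\la m,(Km_l)(Km_{l'})\ra+\tau\la m,\alpha^2\ra
+\sum_{i\ne l}\la m_i,\eta_l\ra.
$$
The first two terms have second moment at most $6\tau^3\int\alpha^4$ by Lemma
\ref{L-2.1}\,(a). In the third, the summands belonging to different unordered pairs
$\{i,l\}$ are orthogonal. Its second moment is thus at most
$2\tau\sum_l\bE\int(Km_l)^4\le C\tau^3\iint K^4$ by Lemma \ref{L-2.1}\,(b). This proves
$\bE\Theta^2\le C\tau$.

{\it Step 2: an approximate minimizer.} The rest of the proof is deterministic. Assume
$\Theta\le ck^{-1/4}$ with $c$ small. For $\chi:V\to\bR$ let $\chi^\circ\in\cH_B$ be equal to
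$\chi-u_{B_i}(\chi)$ on $B_i$. We have $\|\omega\|\le C\Theta$, and therefore
$$
\max_V|K\omega|\le C\Theta,\qquad
\|K\omega\|_B^2=\|K\omega\|^2+\la\omega,J\omega\ra\le C\Theta^2.
$$
With \eqref{F-2.1} this gives
\begin{equation}\label{F-2.2}
\|\omega^\circ\|_B+\|\omega^\circ\|_{4,B}\le C\Theta,\qquad
\max|\omega^\circ|\le k^{1/4}\|\omega^\circ\|_{4,B}\le1.
\end{equation}
The means $\bar\omega_i:=u_{B_i}(\omega)=\la m_i,\zeta\ra-\la Km_i,\omega\ra$ satisfy
$\sum_i\bar\omega_i^2\le C\Theta^4$. Since
$$
K((1+m)\omega^\circ)=K\omega+K(m\zeta)-J\omega-\sum_i\bar\omega_iKm_i,
$$
it follows that
\begin{equation}\label{F-2.3}
\|K((1+m)\omega^\circ)-K\omega\|_B\le C\Theta^2.
\end{equation}

The decomposition of $f$ shows that
\begin{equation}\label{F-2.4}
u_B(f)=1+\tfrac12\la m,\zeta\ra+O(\Theta^3),
\end{equation}
and that $\Pi_1f=\hat\gamma$, where $\gamma\in\cH_B$ and
$\|\gamma-\zeta^\circ\|_B\le\Theta^2$. By \eqref{F-2.2},
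$$
\|\gamma\omega^\circ\|_B\le\|\zeta^\circ\|_{4,B}\|\omega^\circ\|_{4,B}+\Theta^2\le C\Theta^2.
$$
Put $Y(x):=\sum_i\omega^\circ(x_i)$, and take $\chi\in\cH_B$ with $\|\chi\|_B=1$. Then
\begin{equation}\label{F-2.5}
u_B(f\hat\chi)=\la\chi,\gamma\ra_B=\la\chi,\zeta\ra_B+O(\Theta^2).
\end{equation}
Write $\hat\chi Y=\sum_i(\chi\omega^\circ)(x_i)+\sum_{i\ne l}\chi(x_i)\omega^\circ(x_l)$. The
second sum has degree exactly two with respect to $u_B$, and norm at most
$\sqrt2\,\|\omega^\circ\|_B$. So its inner product with $F$ is $O(\Theta^2)$. Using
\eqref{F-2.3} and $\omega+K\omega=\zeta$, we get
\begin{align}
u_B(f\hat\chi Y)&=u_B(f)\la\chi,\omega\ra_B+\la\chi,\gamma\omega^\circ\ra_B
+\la\chi,K((1+m)\omega^\circ)\ra_B+O(\Theta^2)\nonumber\\
&=\la\chi,\zeta\ra_B+O(\Theta^2).\label{F-2.6}
\end{align}

For $0\le t\le1$ let $\mu_t$ be the probability measure proportional to $fe^{-tY}u_B$. By
\eqref{F-2.4}--\eqref{F-2.6}, we have $\mu_0(Y)=O(\Theta^2)$, and both $\mu_0(\hat\chi)$ and
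$\Cov_{\mu_0}(\hat\chi,Y)$ are equal to $\la\chi,\zeta\ra_B+O(\Theta^2)$. The derivative of
$t\mapsto\mu_t(\hat\chi)$ is $-\Cov_{\mu_t}(\hat\chi,Y)$. Its second derivative is
$$
\mu_t\bigl((\hat\chi-\mu_t(\hat\chi))(Y-\mu_t(Y))^2\bigr),
$$
which is $O(\Theta^2)$ by the Schwarz inequality, Lemma \ref{L-1.2} and \eqref{F-2.2}. Thus,
for all $\chi\in\cH_B$,
\begin{equation}\label{F-2.7}
\mu_t(\hat\chi)=(1-t)\la\chi,\zeta\ra_B+O(\Theta^2\|\chi\|_B).
\end{equation}

{\it Step 3: the value of the minimum.} Let $\Lambda(\chi):=\log u_B(fe^{\hat\chi})$ for
$\chi\in\cH_B$. By \eqref{F-1.2} its minimum is $p(\log f,B)$. This is attained at
$(\phi_B-\phi)^\circ$, which has oscillation at most $2M$ on each $B_i$. By Lemma
\ref{L-1.2}, the Hessian of $\Lambda$ is at least $c$ on the segment from this point to
$-\omega^\circ$. By \eqref{F-2.7} with $t=1$, the gradient at $-\omega^\circ$ has norm
$O(\Theta^2)$. Hence $p(\log f,B)=\Lambda(-\omega^\circ)+O(\Theta^4)$. On the other hand,
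\eqref{F-2.4} and \eqref{F-2.7} yield
$$
\Lambda(-\omega^\circ)=\log u_B(f)-\int_0^1\mu_t(Y)\,dt
=\tfrac12\la m,\zeta\ra-\tfrac12\la\omega^\circ,\zeta\ra_B+O(\Theta^3).
$$
Since
$$
\la\omega^\circ,\zeta\ra_B=\la\omega,\zeta\ra+\la m,\zeta^2\ra-\la K(m\zeta),\omega\ra
-\sum_i\bar\omega_i\la m_i,\zeta\ra=\la\omega,\zeta\ra+O(\Theta^3),
$$
the conclusion follows from \eqref{F-2.1}.
\end{proof}

\section{Relation of $P_N(h)$ with $P_\sym(h)$}

For a box $B$ of side $j\ge2$ and $x\in B$, put $\Delta_B(x):=(j-1)\,p(\log f_B,B-x)$.
Replace $h$ by $\log f_B$ and condition on the last point of a matching. This gives the
exact recursion
\begin{equation}\label{F-3.1}
\Gamma(B)=\sum_{x\in B}\mu_B(x)\,e^{\Delta_B(x)}\,\Gamma(B-x).
\end{equation}
The next lemma says that the total weight in \eqref{F-3.1} is much closer to $1$ than the
typical size $1/j$ of $\Delta_B$ would suggest.

\begin{lemma}\label{L-3.1}
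There is an $N_0=N_0(M)$ such that for $N\ge N_0$ the function $\Delta:=\Delta_\Omega$
satisfies
$$
|\log\mu(e^\Delta)|\le CN^{-13/12},\qquad
\mu\bigl((1+e^\Delta)|e^\Delta-1|\bigr)\le CN^{-1}.
$$
\end{lemma}

\begin{proof}
Put $k:=N-1$ and $g:=f-1$. We first show that
\begin{equation}\label{F-3.2}
\|e^\Delta\|_{16}\le2.
\end{equation}
A function $\chi$ of mean zero on $\Omega_i$ has mean $-\chi(x_i)/k$ on
$\Omega_i\setminus\{x_i\}$. So the choice $\chi=0$ in \eqref{F-1.2} gives
$$
e^{\Delta(x)}\le u_{\Omega-x}(f)^k=(1+T_{-1/k}g(x))^k.
$$
Let $\log k\ge8$, $2\le r\le16k$ and $\rho^2:=2\log k/(rk)$, so that $k\rho\ge1$. Since $g$
has only components of degree at least two, Theorem \ref{T-1.4} gives
$$
\|T_{-1/k}g\|_r\le\|T_{-1/(k\rho)}g\|_2\le{r\|g\|_2\over2k\log k}.
$$
Using $u(g)=0$ and $\binom{16k}r\le(16ek/r)^r$, we obtain
$$
u(e^{16\Delta})\le1+\sum_{r=2}^{16k}\Bigl({8e\|g\|_2\over\log k}\Bigr)^r.
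$$
As $\|g\|_2\le C$, this proves \eqref{F-3.2} for large $N$.

If $x$ has distribution $u$, then $\Omega-x$ is a uniformly distributed box of side $k$, with
$$
\tau=k^{-2},\qquad m=-v_x/k,\qquad v_x:=N\1_{\{x_1,\dots,x_n\}}-1.
$$
Put $q:={k\over2}\la m,Am\ra$; then $\|q\|_2\le C/k$ by Proposition \ref{P-2.2}. Since
$\la v_x,\chi\ra=\hat\chi(x)$ for $\chi\in\cH$, the vector $v_x\in\cH$ is centered with
covariance $\Sigma$ under $\mu$. Therefore
\begin{equation}\label{F-3.3}
\mu(q)={1\over2k}\Tr(A\Sigma)={1\over2k}\Tr K=0.
\end{equation}
Let $U:=e^\Delta-1-q$ and $\cE:=\{\Theta\le k^{-1/3},\ |q|\le1\}$. Chebyshev's inequality
gives $u(\cE^c)\le Ck^{-4/3}$. For large $N$, Proposition \ref{P-2.2} applies on $\cE$ and
gives $|\Delta-q|\le Ck\Theta^3\le C$. So $|U|\le C(q^2+k\Theta^3)\le C$ on $\cE$, and
$$
u(|U|^{8/7}\1_\cE)\le Cu(q^2)+Ck^{2/3}u(\Theta^2)\le Ck^{-4/3}.
$$
On the complement, H\"older's inequality and \eqref{F-3.2} give
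$$
\|U\1_{\cE^c}\|_{8/7}\le\|1+e^\Delta\|_{16}\,u(\cE^c)^{13/16}+\|q\|_2\,u(\cE^c)^{3/8}
\le Ck^{-13/12}.
$$
Hence $\|U\|_{8/7}\le Ck^{-13/12}$. Moreover $\|f(1+e^\Delta)\|_8\le C$ by \eqref{F-3.2} and
Lemma \ref{L-1.3}\,(2). Both assertions now follow from H\"older's inequality, because
$\mu(e^\Delta)-1=u(fU)$ by \eqref{F-3.3}, and $|e^\Delta-1|\le|q|+|U|$.
\end{proof}

\begin{thm}\label{T-3.2}
For every $M>0$ there is a constant $C(M)$ with the following property. For all $n\ge2$ and
$N\ge1$, every $h\in C_\bR([-R,R]^n)$ with $\osc h\le M$, and all
$\bx_1,\dots,\bx_n\in[-R,R]^N$ with empirical measures $\nu_1,\dots,\nu_n$,
$$
\bigl|P_N(h:\bx_1,\dots,\bx_n)-P_\sym(h:\nu_1,\dots,\nu_n)\bigr|\le{C(M)\over N}.
$$
\end{thm}

\begin{proof}
Let $\beta_j$ be the maximum of $|\log\Gamma(B)|$ over the boxes of side $j$. Both
$j^{-1}\log Z(h,B)$ and $p(h,B)$ lie between $\min h$ and $\max h$, so $\beta_j\le jM$. For
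$j>N_0$, the recursion \eqref{F-3.1} and Lemma \ref{L-3.1}, applied to $B$, give
$\beta_j\le\beta_{j-1}+Cj^{-13/12}$. Summing, we obtain
\begin{equation}\label{F-3.4}
|\log\Gamma(B)|\le C\qquad\mbox{for every box }B.
\end{equation}
By \eqref{F-1.4} this is the assertion.
\end{proof}

Let $Q$ be the probability measure on the matchings $(X_1,\dots,X_N)$ of $\Omega$ which is
proportional to $\exp\sum_jh(X_j)$. The $X_j$ are exchangeable under $Q$, so they have a
common distribution $Q_1$, and $Q_1$ has uniform marginals. Although a single matching
occupies only $N$ of the $N^n$ points, $Q_1$ is close to the mutually equilibrium measure.

\begin{cor}\label{C-3.3}
$\sum_{x\in\Omega}|Q_1(x)-\mu(x)|\le CN^{-1/2}$.
\end{cor}

\begin{proof}
Let $|\varphi|\le1$ on $\Omega$ and $0<t\le1$. Apply Jensen's inequality, then \eqref{F-3.4}
with $M+2$ in place of $M$, and then \eqref{F-1.2} with $\chi=0$. This gives
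\begin{align*}
tQ_1(\varphi)&\le{1\over N}\log{Z(h+t\varphi,\Omega)\over Z(h,\Omega)}
\le p(\log f+t\varphi,\Omega)+{C\over N}\\
&\le\log\mu(e^{t\varphi})+{C\over N}\le t\mu(\varphi)+{t^2\over2}+{C\over N}.
\end{align*}
Take $t=N^{-1/2}$.
\end{proof}

\section{The Gaussian mutual information as the second term}

For a box $B$ of side $k$ put $W(B):=k\,p(\log f,B)$, so that
$Z(\log f,B)=\Gamma(B)e^{W(B)}$. Let $B^{(j)}$ be the box of which $(X_1,\dots,X_j)$ is a
matching. The distribution of $B^{(k)}$ under $Q$ has the density
\begin{equation}\label{F-4.1}
{Z(\log f,B)\,Z(\log f,B^c)\over Z(\log f,\Omega)}
={\Gamma(B)\Gamma(B^c)\over\Gamma(\Omega)}\,e^{W(B)+W(B^c)}
\end{equation}
with respect to the uniform distribution $\bP$ on the boxes of side $k$. We shall determine
$\Gamma(\Omega)$ by computing $\bE_Q[1/\Gamma(B^{(k)})]$ in two ways, with $k$ large but much
smaller than $N$. The first way uses the recursion.

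\begin{lemma}\label{L-4.1}
Let $N_0\le k\le N/2$ and $B:=B^{(k)}$. Then:
\begin{itemize}
\item[(a)] $|\bE_Q[1/\Gamma(B)]-1/\Gamma(\Omega)|\le Ck^{-1/12}$.
\item[(b)] $\bE_Q|\Gamma(B^c)-\Gamma(\Omega)|\le CkN^{-1/2}$.
\item[(c)] $Q(B\in\cE)\log(1/\bP(\cE))\le C$ for every nonempty set $\cE$ of boxes of side
$k$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k<j\le N$. Given $B^{(j)}=D$, the matching $(X_1,\dots,X_j)$ is distributed according to
the analogue of $Q$ for the box $D$. Thus $B^{(j-1)}=D-X_j$, where $X_j$ has the conditional
distribution
\begin{equation}\label{F-4.2}
Q_D(x):=\mu_D(x)\,e^{\Delta_D(x)}\rho_D(x),\qquad\rho_D(x):={\Gamma(D-x)\over\Gamma(D)}.
\end{equation}
Here $c\le\rho_D\le C$ by \eqref{F-3.4}. Note also that $B^c$ has the same distribution as
$B^{(N-k)}$.

(a)\enspace By \eqref{F-4.2}, the conditional mean of $1/\Gamma(B^{(j-1)})$ is
$\mu_D(e^{\Delta_D})/\Gamma(D)$. Apply Lemma \ref{L-3.1} for $j=k+1,\dots,N$, and use
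\eqref{F-3.4}.

(b)\enspace Corollary \ref{C-3.3} for $D$ says that
$\mu_D(|e^{\Delta_D}\rho_D-1|)\le Cj^{-1/2}$. With Lemma \ref{L-3.1} this gives
$\mu_D(|\rho_D-1|)\le Cj^{-1/2}$. By Corollary \ref{C-3.3} again,
$Q_D(|\rho_D-1|)\le Cj^{-1/2}$. Hence
$\bE_Q|\Gamma(B^{(j-1)})-\Gamma(B^{(j)})|\le Cj^{-1/2}$, and we sum over $N-k<j\le N$.

(c)\enspace On $D$ we have $\log f=\log f_D+\hat\chi$ with $\chi:=\phi-\phi_D$, so that
$$
p(\log f,D-x)-p(\log f,D)={\Delta_D(x)\over j-1}+u_{D-x}(\hat\chi)-u_D(\hat\chi).
$$
The last difference has mean zero under $Q_D$, because $Q_D$ has uniform marginals. By Lemma
\ref{L-3.1}, $Q_D(\Delta_D)\le C\mu_D(e^{\Delta_D}|e^{\Delta_D}-1|)\le C/j$. Summing over $j$
and using $p(\log f,\Omega)=0$, we get $\bE_QW(B^{(l)})\le C$ for $k\le l\le N$. By
\eqref{F-4.1} and \eqref{F-3.4}, the relative entropy of the distribution of $B$ with respect
to $\bP$ is therefore at most $C$. On the other hand, restricting to the partition
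$\{\cE,\cE^c\}$ shows that it is at least $Q(B\in\cE)\log(1/\bP(\cE))-\log2$.
\end{proof}

The second way needs the distribution of $W(B)$ under $\bP$. Let $G$ be a standard Gaussian
vector in $\cH$ and $q_G:={1\over2}\la G,AG\ra$.

\begin{lemma}\label{L-4.2}
Let $B$ be a uniformly distributed box of side $k$, where $2\le k\le N-1$. Then
$\bP(|W(B)|>L)\le C(L^{-2}+k^{-1/5})$ for $L\ge2$. Moreover, for every smooth function
$\varphi$ on $\bR$ with compact support,
$$
|\bE\varphi(W(B))-\bE\varphi(q_G)|\le C_\varphi\bigl(k^{-1/5}+k^2N^{-1/2}\bigr),
$$
where $C_\varphi$ depends only on $M$ and $\varphi$.
\end{lemma}

\begin{proof}
We may assume that $k$ is large in terms of $M$. Outside an event of probability
$Ck^{-1/5}$ we have $\Theta\le k^{-2/5}$, and then Proposition \ref{P-2.2} gives
$|W(B)-{k\over2}\la m,Am\ra|\le Ck^{-1/5}$. Since $\bE(k\la m,Am\ra)^2\le C$, the first
assertion follows. It remains to compare ${k\over2}\la m,Am\ra$ with $q_G$.

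We first pass to sampling with replacement. Let $Y_1,\dots,Y_k$ be independent with
distribution $u$, and $m':=k^{-1}\sum_jv_{Y_j}$. If the $i$th coordinates of $Y_1,\dots,Y_k$
are distinct, let $B_i$ consist of them; otherwise choose $B_i$ uniformly and independently.
Then $B$ is uniformly distributed, and the pairs $(m_i,m_i')$ are independent and centered.
For each $i$ the second case has probability at most $k^2/N$, and conditionally on it each
sampled point of $\Omega_i$ is still uniform. So $\delta:=m-m'$ satisfies
$\bE\la\delta_i,\chi\ra^2\le4k^2N^{-1}u_i(\chi^2)$. Expanding over pairs of distinct indices
as in Lemma \ref{L-2.1}\,(a), we get
$$
\bE\la\delta,K(m+m')\ra^2\le Ck^2/N,\qquad\bE\|K\delta\|^2\le Ck^2/N,\qquad
\bE\|K(m+m')\|^2\le C.
$$
By \eqref{F-1.3}, $k\,\bE|\la m,Am\ra-\la m',Am'\ra|\le Ck^2N^{-1/2}$.

Now we use Lindeberg's replacement method for
$$
\Psi(w_1,\dots,w_k):={1\over2k}\sum_j\la w_j,Aw_j\ra+{1\over k}\sum_{j<l}\la w_j,Aw_l\ra.
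$$
For $w_j=v_{Y_j}$ this is ${k\over2}\la m',Am'\ra$. For independent copies $w_j$ of $G$ it is
distributed as $q_G$. Vectors of both kinds are centered, with covariance the identity of
$\cH$. Both satisfy the second inequality of Lemma \ref{L-2.1}\,(b), in place of $m$ and with
$\tau=1$; for $v_{Y_j}$ this is the case of boxes of side one. Let $w,w'$ be independent and
of either kind. Then $\bE\|Kw\|^4+\bE\int(Kw)^4\le C$, and conditioning on $w$ gives
$\bE\la w',Kw\ra^4\le C$. Also $\bE\la w,Kw\ra^2\le2\int\alpha^2$, by Lemma \ref{L-2.1}\,(a)
or, in the Gaussian case, because $\Tr K=0$. By \eqref{F-1.3},
$$
\bE\la w,Aw\ra^2\le C,\qquad\bE\la w,Aw'\ra^4\le C.
$$
Hence in both cases the first sum in $\Psi$ is ${1\over2}\Tr A+O(k^{-1/2})$ in $L^2$, and we
replace it by this constant. In the second sum we exchange the vectors one at a time. The
part containing $w_j$ is $k^{-1}\la w_j,A\sum_{l\ne j}w_l\ra$. Given the other vectors, its
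first two moments do not depend on the kind of $w_j$. Its fourth moment is at most $Ck^{-2}$,
by \eqref{F-1.5} applied conditionally on $w_j$. By Taylor's formula, each of the $k$
exchanges alters the mean of $\varphi$ by at most $C_\varphi k^{-3/2}$.
\end{proof}

The next theorem gives the exact size of the error in Theorem \ref{T-3.2}.

\begin{thm}\label{T-4.3}
For every $M>0$ there is a sequence $\eps_N(M)\to0$ with the following property. Let $n$,
$N$, $h$, $\bx_i$ and $\nu_i$ be as in Theorem \ref{T-3.2}, and let $\mu$ be the mutually
equilibrium measure of $h$ with marginals $\nu_1,\dots,\nu_n$. Then
$$
\Bigl|P_N(h:\bx_1,\dots,\bx_n)-P_\sym(h:\nu_1,\dots,\nu_n)-{\IG(\mu)\over N}\Bigr|
\le{\eps_N(M)\over N}.
$$
\end{thm}

\begin{proof}
Since $\Tr K=0$, $\Tr K^2\le C$ and $\Sigma\ge c$, we have $c\le\det\Sigma\le1$. By
\eqref{F-1.4} and \eqref{F-3.4}, it suffices to prove that
$1/\Gamma(\Omega)-(\det\Sigma)^{1/2}\to0$ as $N\to\infty$, uniformly in $n$ and $h$.

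Diagonalizing $A$ gives
$$
\bE e^{q_G}=\det(1-A)^{-1/2}=(\det\Sigma)^{1/2}.
$$
We have $A\le1-c$, $\Tr A=-\Tr(K\Sigma^{-1}K)\le0$ and $\Tr A^2\le C$. The same computation,
with the inequality $-\log(1-y)\le y+Cy^2$ for $y\le1-c/2$, therefore gives
$\bE e^{(1+\eta)q_G}\le C$ for some $\eta=\eta(M)\in(0,1)$.

For $L\ge2$ choose a smooth $\theta_L$ with $\1_{[-L,L]}\le\theta_L\le\1_{[-2L,2L]}$, and put
$\varphi_L(s):=e^s\theta_L(s)$. Then
\begin{equation}\label{F-4.3}
|\bE\varphi_L(q_G)-(\det\Sigma)^{1/2}|\le Ce^{-\eta L}.
\end{equation}
Fix $k\ge N_0$, and let $B$ stand for $B^{(k)}$ under $Q$ and for a uniform box of side $k$
under $\bP$. By \eqref{F-4.1},
\begin{equation}\label{F-4.4}
\bE_Q\biggl[{\theta_L(W(B))\over\Gamma(B)}\cdot
{\theta_L(W(B^c))\,\Gamma(\Omega)\over\Gamma(B^c)}\biggr]
=\bE\bigl[\varphi_L(W(B))\,\varphi_L(W(B^c))\bigr].
\end{equation}
Let $N\to\infty$ with $M,k,L$ fixed; all limits below are uniform in $n$ and $h$. Apply
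Proposition \ref{P-2.2} to $B^c$, a uniform box of side $N-k$ for which
$\tau=k/((N-k)(N-1))$. With $\bP$-probability tending to one we have
$|W(B^c)|\le CN\Theta^2$, and $\bE[N\Theta^2]\to0$. So $W(B^c)\to0$ in $\bP$-probability, and
also in $Q$-probability by Lemma \ref{L-4.1}\,(c). Together with Lemma \ref{L-4.1}\,(b) and
\eqref{F-3.4}, this reduces \eqref{F-4.4} to
$$
\bE_Q[\theta_L(W(B))/\Gamma(B)]=\bE\varphi_L(W(B))+o(1).
$$
Combining this with Lemma \ref{L-4.1}\,(a), Lemma \ref{L-4.2} and \eqref{F-4.3}, we obtain
$$
\Bigl|{1\over\Gamma(\Omega)}-(\det\Sigma)^{1/2}\Bigr|
\le Ck^{-1/12}+CQ(|W(B)|>L)+C_{\varphi_L}k^{-1/5}+Ce^{-\eta L}+o(1).
$$
For large $k$ and $L$, Lemmas \ref{L-4.1}\,(c) and \ref{L-4.2} give
$Q(|W(B)|>L)\le C/\log\min\{k,L\}$. Letting first $N$, then $k$, and then $L$ tend to infinity
completes the proof.
\end{proof}

\section{The discrete case}

The proofs above were carried out for an arbitrary function on $\Omega$ of oscillation at
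most $M$. So Theorems \ref{T-3.2} and \ref{T-4.3} hold for finite alphabets as well, with
constants independent of the size of the alphabet. We record two combinatorial forms.

An array $a:\{1,\dots,N\}^n\to(0,\infty)$ is {\it stochastic} if the entries with any one
index fixed have sum $1$. Then $a/N$ is a probability measure with uniform marginals. The
permanent of $a$ is
$$
\per a:=\sum_{\sigma_2,\dots,\sigma_n\in S_N}\prod_{j=1}^Na(j,\sigma_2(j),\dots,\sigma_n(j)).
$$

\begin{cor}\label{C-5.1}
Let $a$ be a stochastic array of the form $\exp(h+\hat\phi)$ with $\osc h\le M$; for
instance, let the ratios of its entries be at most $e^M$. Then
$$
\per a=\Bigl({N!\over N^N}\Bigr)^{n-1}e^{\theta},\qquad\mbox{where }
|\theta|\le C(M)\mbox{ and }|\theta-\IG(a/N)|\le\eps_N(M).
$$
\end{cor}

\begin{proof}
Here $f=N^{n-1}a$, so $\per a=(N!)^{n-1}N^{-N(n-1)}Z(\log f,\Omega)$, and
$Z(\log f,\Omega)=\Gamma(\Omega)$.
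\end{proof}

Since $\IG\ge0$, the constant array minimizes the permanent in this class up to a factor
$e^{\eps_N(M)}$. This is an asymptotic van der Waerden inequality valid in all dimensions at
once.

Call $\cF\subset\{1,\dots,N\}^n$ {\it regular} if the uniform measure on $\cF$ has uniform
marginals. For nearly perfect matchings in dense regular hypergraphs of fixed uniformity,
compare \cite[Theorem 2.3]{BS}.

\begin{cor}\label{C-5.2}
Let $\cF$ be regular with density $\delta>0$, and let $Y$ be the number of points of a
uniformly distributed matching that lie in $\cF$. Then for $|t|\le M$,
$$
\bigl|\log\bE e^{tY}-N\log(1-\delta+\delta e^t)\bigr|\le C(M).
$$
In particular, given $\delta_0,\eps\in(0,1)$, there is an $N_1$ independent of $n$ such that,
if $N\ge N_1$ and $\delta\ge\delta_0$, then $\cF$ contains at least $(1-\eps)N$ points no two
of which agree in any coordinate.
\end{cor}

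\begin{proof}
For $h=t\1_\cF$ the measure proportional to $e^hu$ has uniform marginals, so
$p(h,\Omega)=\log(1-\delta+\delta e^t)$, and \eqref{F-3.4} applies. For $t>0$ it follows that
$t\max Y\ge N(t+\log\delta_0)-C(t)$. Take $t=2\eps^{-1}\log(1/\delta_0)$.
\end{proof}

\begin{remark}\label{R-5.3}
The second term can persist even when every pair of variables is asymptotically independent.
Let $N$ be even, let each $\bx_i$ have $N/2$ entries $1$ and $N/2$ entries $-1$, and let
$h=\varphi(\xi_n)$, where $\xi_n:=n^{-1/2}(x_1+\dots+x_n)$ and $\varphi$ is even, bounded and
continuous. By symmetry, $\mu$ is proportional to $e^h$ on $\{-1,1\}^n$. With
$s_n:=\mu(\xi_n^2)$, the determinant in Definition \ref{D-1.1} is
$$
s_n\Bigl(1-{s_n-1\over n-1}\Bigr)^{n-1}.
$$
By the central limit theorem, $s_n$ tends to the variance $s$ of the probability density
proportional to $e^{\varphi(y)-y^2/2}$. Theorem \ref{T-4.3} shows that
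$$
N(P_N-P_\sym)\longrightarrow\tfrac12(s-1-\log s)
$$
as $n$ and $N$ tend to infinity at arbitrary relative speed.
\end{remark}

\begin{remark}\label{R-5.4}
The bound on the oscillation cannot be dropped, and $C(M)$ must grow at least exponentially.
Indeed, take $n=2$ and let $h$ be $M$ times the indicator of the diagonal of
$\{1,\dots,N\}^2$. Then $Z(h,\Omega)\ge e^{MN}/N!$ and $p(h,\Omega)=\log((e^M+N-1)/N)$. For
$N=\lfloor e^M\rfloor$ this gives $\log\Gamma(\Omega)\ge\log(N^N/N!)-N\log2$, and the
right-hand side is asymptotic to $(1-\log2)e^M$ as $M\to\infty$. The constant produced by our
proof is much larger than this.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BS}
A. Barvinok and A. Samorodnitsky,
{\it Computing the partition function for perfect matchings in a hypergraph},
Combin. Probab. Comput. 20 (2011), 815--835.

\bibitem{DLP}
D. Duan, H. Lyu and W. Powell,
{\it Poisson contingency tables, Gibbs permutations, and entropic optimal transport},
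arXiv:2610.14616.

\bibitem{HLP}
Z. Harchaoui, L. Liu and S. Pal,
{\it Asymptotics of discrete Schr\"odinger bridges via chaos decomposition},
arXiv:2011.08963.

\bibitem{HM}
F. Hiai and T. Miyamoto,
{\it A new approach to mutual information.\ II}, arXiv:0901.1072.

\bibitem{HP}
F. Hiai and D. Petz,
{\it A new approach to mutual information},
Banach Center Publications, Vol.~78, 2007, pp.~151--164.

\bibitem{Ho}
W. Hoeffding,
{\it Probability inequalities for sums of bounded random variables},
J. Amer. Statist. Assoc. 58 (1963), 13--30.

\bibitem{KK}
S. Kiselev and A. Kupavskii,
{\it Rainbow matchings in $k$-partite hypergraphs},
Bull. London Math. Soc. 53 (2021), 360--369.

\bibitem{Mc}
P. McCullagh,
{\it An asymptotic approximation for the permanent of a doubly stochastic matrix},
J. Stat. Comput. Simul. 84 (2014), 404--414.

\bibitem{Mu}
S. Mukherjee,
{\it Estimation in exponential families on permutations},
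Ann. Statist. 44 (2016), 853--875.

\bibitem{OD}
R. O'Donnell,
{\it Analysis of Boolean Functions}, Cambridge University Press, New York, 2014.

\bibitem{OS}
A. Ottolini and S. Starr,
{\it Pal's permanent conjecture: proof for block uniform matrices}, arXiv:2605.25274.

\bibitem{Pa}
S. Pal,
{\it Limiting partition function for the Mallows model: a conjecture and partial evidence},
arXiv:2406.18855.

\bibitem{RS}
P. Rigollet and A. J. Stromme,
{\it On the sample complexity of entropic optimal transport}, arXiv:2206.13472.

\bibitem{Tr}
R. Tripathi,
{\it On the partition function of a class of Mallows model}, arXiv:2605.03647.

\bibitem{Wo}
P. Wolff,
{\it Hypercontractivity of simple random variables},
Studia Math. 180 (2007), 219--236.

\end{thebibliography}
\end{document}
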